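# The Monge Gap: Transferring Optimality with a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

The Monge gap of Uscidda and Cuturi (2023) measures how far a map $T$ is from moving a reference measure $\rho$ optimally. Their main result is that a zero gap makes $T$ optimal for every measure supported in the support of $\rho$. Their proof cites two theorems: optimal couplings are cyclically monotone, and cyclically monotone couplings are optimal. We give a direct proof that uses neither theorem, and no duality. We record a competing transport in a finite matrix and copy it, at small scale, into the transport of $\rho$. The only tools are a finite open cover, uniform continuity and products of measures. We also make explicit a regularity assumption that the original statement needs, and extend the result to nonzero gaps.

## 1. Introduction

A map trained on one probability measure is often applied to another. If it was trained to be an optimal transport (OT) map, one wants to know whether it stays optimal. Uscidda and Cuturi (2023, Proposition 3.3) answer this for their regularizer, the Monge gap $\mathcal M^c_\rho$. For a continuous cost $c$ on a compact domain, they state that

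$$
\mathrm{Spt}(\mu)\subset\mathrm{Spt}(\rho)\ \text{ and }\ \mathcal M^c_\rho(T)=0
\quad\Longrightarrow\quad T \text{ is a $c$-OT map from } \mu \text{ to } T\sharp\mu. \tag{1}
$$

This is the result that justifies their learning objective.

**The detour through cycles.** The proof of (1) has two halves. The first exchanges mass along a finite cycle to show that the coupling induced by $T$ and $\rho$ has cyclically monotone support. The second passes from cycles back to arbitrary competitors, usually by constructing a dual potential. That second half is needed only because the exchange was restricted to cycles. We perform the exchange with an arbitrary competitor from the start.

**On the hypotheses.** Some regularity of $T$ is implicit in (1), which is false for general Borel maps (§5). The original proof passes from $\mathrm{Spt}(\mu)\subset\mathrm{Spt}(\rho)$ to

$$
\mathrm{Spt}\big((\mathrm{Id},T)\sharp\mu\big)\subset\mathrm{Spt}\big((\mathrm{Id},T)\sharp\rho\big), \tag{2}
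$$

a step that is valid, for instance, when $T$ is continuous. We assume only (2), so we cover every case in which that proof is valid.

**Contributions.**

- We give a self-contained proof of (1) under (2), for any continuous cost and arbitrary measures (§3.1, §3.2).
- We show that the same argument bounds $\mathcal M^c_\mu(T)$ when $\mathcal M^c_\rho(T)$ is positive (§3.3).
- We compare it with earlier proofs (§4), and give examples that delimit the statement (§5).

## 2. Background on optimal transport

**Couplings and maps.** Let $\Omega\subset\mathbb R^d$ be compact and $c:\Omega\times\Omega\to\mathbb R$ continuous. Measures and maps are Borel, and open sets are relatively open. Write $\langle c,\sigma\rangle:=\int c\,\mathrm d\sigma$ for the cost of a finite measure $\sigma$ on $\Omega\times\Omega$. For $\mu,\nu\in\mathcal P(\Omega)$, let $\Pi(\mu,\nu)$ be the set of their couplings, and

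$$
W_c(\mu,\nu):=\inf_{\eta\in\Pi(\mu,\nu)}\langle c,\eta\rangle .
$$

A coupling is *optimal* if it attains this infimum for its own marginals. A *$c$-OT map* from $\mu$ to $\nu$ minimizes $\int c(x,S(x))\,\mathrm d\mu(x)$ among maps with $S\sharp\mu=\nu$. Each such $S$ induces a coupling $(\mathrm{Id},S)\sharp\mu$ of the same cost. Hence $T$ is a $c$-OT map from $\mu$ to $T\sharp\mu$ whenever $(\mathrm{Id},T)\sharp\mu$ is optimal.

**Supports.** The support of a measure has full mass, and an open set has positive mass exactly when it meets the support. Thus $\mathrm{Spt}(\gamma)\subset\mathrm{Spt}(\pi)$ means that every open set of positive $\gamma$-mass has positive $\pi$-mass.

## 3. The Monge Gap under a Change of Measure

**Definition 3.1** (Uscidda and Cuturi, 2023). For $\rho\in\mathcal P(\Omega)$ and $T:\Omega\to\Omega$,

$$
\mathcal M^c_\rho(T):=\int c(x,T(x))\,\mathrm d\rho(x)-W_c(\rho,T\sharp\rho).
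$$

The gap is zero exactly when $(\mathrm{Id},T)\sharp\rho$ is optimal, so we work with couplings first.

### 3.1. A Single Exchange.

Suppose that $\pi$ is optimal and $\gamma\le K\pi$ for some constant $K$. If $\eta$ had the marginals of $\gamma$ and a lower cost, then $\pi+(\eta-\gamma)/K$ would improve on $\pi$. An inclusion of supports does not give $\gamma\le K\pi$, since $\gamma$ may be singular with respect to $\pi$. We therefore replace $\gamma$ and $\eta$ by approximate copies $\sigma$ and $\tau$, both built from pieces of $\pi$.

**Proposition 3.2.** *Let $\pi,\gamma\in\mathcal P(\Omega\times\Omega)$ with $\mathrm{Spt}(\gamma)\subset\mathrm{Spt}(\pi)$. If $\pi$ is optimal, so is $\gamma$.*

*Proof.* Let $\eta$ be a coupling with the marginals of $\gamma$, and let $\varepsilon>0$. By compactness and uniform continuity, cover $\Omega$ by open sets $U_1,\dots,U_n$ such that $c$ varies by at most $\varepsilon$ on each $U_i\times U_j$. The sets $A_i:=U_i\setminus\bigcup_{k<i}U_k$ partition $\Omega$, so the matrices

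$$
P_{ij}:=\gamma(A_i\times A_j),\qquad Q_{ij}:=\eta(A_i\times A_j)
$$

have the same row sums $a_i$ and the same column sums $b_j$.

*Copy $\gamma$.* If $P_{ij}>0$, the open set $U_i\times U_j$ has positive $\gamma$-mass, hence positive $\pi$-mass. Let $\sigma_{ij}$ be the restriction of $\pi$ to this set, rescaled to mass $P_{ij}$. If $P_{ij}=0$, let $\sigma_{ij}:=0$. The finite sum $\sigma:=\sum_{i,j}\sigma_{ij}$ satisfies $\sigma\le K\pi$ for some $K>0$.

*Copy $\eta$.* Let $\alpha_i$ be the first marginal of $\sum_j\sigma_{ij}$, and $\beta_j$ the second marginal of $\sum_i\sigma_{ij}$. They are concentrated on $U_i$ and $U_j$, with masses $a_i$ and $b_j$. Set

$$
\tau_{ij}:=Q_{ij}\,\frac{\alpha_i}{a_i}\otimes\frac{\beta_j}{b_j},\qquad \tau:=\sum_{i,j}\tau_{ij},
$$

with $\tau_{ij}:=0$ when $Q_{ij}=0$, which includes the case $a_ib_j=0$. Since $Q$ has row sums $a_i$ and column sums $b_j$, the marginals of $\tau$ are $\sum_i\alpha_i$ and $\sum_j\beta_j$. These are the marginals of $\sigma$.

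*Exchange.* The measure $\pi+(\tau-\sigma)/K$ is therefore nonnegative and has the marginals of $\pi$. Since $\pi$ is optimal,

$$
\langle c,\sigma\rangle\le\langle c,\tau\rangle. \tag{3}
$$

The measures $\sigma_{ij}$ and $\gamma|_{A_i\times A_j}$ both have mass $P_{ij}$ and are concentrated on $U_i\times U_j$, so their costs differ by at most $\varepsilon P_{ij}$. Likewise, the costs of $\tau_{ij}$ and $\eta|_{A_i\times A_j}$ differ by at most $\varepsilon Q_{ij}$. Summing over $i,j$ gives

$$
\langle c,\gamma\rangle\le\langle c,\sigma\rangle+\varepsilon\le\langle c,\tau\rangle+\varepsilon\le\langle c,\eta\rangle+2\varepsilon. \tag{4}
$$

As $\varepsilon$ and $\eta$ were arbitrary, $\gamma$ is optimal. ∎

### 3.2. From Couplings to Maps.

**Theorem 3.3** (Transfer of optimality). *Let $\rho,\mu,\nu\in\mathcal P(\Omega)$, and let $T:\Omega\to\Omega$ satisfy $T\sharp\mu=\nu$ and (2). If $\mathcal M^c_\rho(T)=0$, then $\mathcal M^c_\mu(T)=0$ and $T$ is a $c$-OT map from $\mu$ to $\nu$.*

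*Condition (2) holds in each of the following cases:*

- *(a) $\mathrm{Spt}(\mu)\subset\mathrm{Spt}(\rho)$ and $T$ is continuous. It suffices that $T|_{\mathrm{Spt}(\rho)}$ be continuous at $\mu$-almost every point.*
- *(b) $\mu\ll\rho$, and $T$ is any Borel map.*

*Proof.* The first claim is Proposition 3.2 for $\pi=(\mathrm{Id},T)\sharp\rho$ and $\gamma=(\mathrm{Id},T)\sharp\mu$.

To check (2), let $O\subset\Omega\times\Omega$ be open, and suppose that $G:=\{x:(x,T(x))\in O\}$ has positive $\mu$-mass. We need $\rho(G)>0$, which is immediate in case (b). In case (a), $G$ contains a point $x\in\mathrm{Spt}(\rho)$ at which $T|_{\mathrm{Spt}(\rho)}$ is continuous. Then $G\supset V\cap\mathrm{Spt}(\rho)$ for some open $V\ni x$, so $\rho(G)\ge\rho(V)>0$. ∎

### 3.3. Nonzero Gaps.

The optimality of $\pi$ was used only in (3). Keeping track of the error there gives an inequality.

**Corollary 3.4.** *Assume (2) and fix $\varepsilon>0$. Take $U_i$ and $P_{ij}$ as in the proof of Proposition 3.2, with $\pi=(\mathrm{Id},T)\sharp\rho$ and $\gamma=(\mathrm{Id},T)\sharp\mu$. Then*

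$$
\mathcal M^c_\mu(T)\le K\,\mathcal M^c_\rho(T)+2\varepsilon,
\qquad K:=\sum_{P_{ij}>0}\frac{P_{ij}}{\pi(U_i\times U_j)} .
$$

*Proof.* This $K$ satisfies $\sigma\le K\pi$ and does not depend on $\eta$. The coupling $\pi+(\tau-\sigma)/K$ costs at least $W_c(\rho,T\sharp\rho)$, so (3) becomes $\langle c,\sigma\rangle\le\langle c,\tau\rangle+K\mathcal M^c_\rho(T)$. Use this in (4) and take the infimum over $\eta$. ∎

## 4. Related works

Proposition 3.2 is a classical statement; see the discussion of the fundamental theorem of OT in Ambrosio and Gigli (2013). Our contribution is the direct proof. We know of three earlier routes to it.

**Cyclical monotonicity.** Uscidda and Cuturi (2023) cite its necessity and its sufficiency for optimality from Santambrogio (2015, Theorems 1.38 and 1.49). The usual proof of necessity removes small pieces of $\pi$ along a cycle and puts back products of their marginals (Abdellaoui and Heinich, 1994; Gangbo and McCann, 1996, Theorem 2.3). Our exchange is modelled on that argument. Sufficiency then takes a second argument, such as:

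- the potential of Rockafellar, Rochet and Rüschendorf, an infimum over chains of all lengths (see De Pascale et al., 2023);
- approximation by atomic measures (Pratelli, 2008);
- the pointwise ergodic theorem (Beiglböck, 2015);
- approximation of general perturbations by finitely supported ones, which reduce to cycles (Ehrlacher et al., 2026).

The last of these is the closest recent work in spirit. It also reasons with perturbations of $\pi$, but proves the two implications separately. Our whole proof is one exchange of the kind used for necessity, with a matrix in place of the cycle, and no second argument follows it. Necessity itself is the special case of Proposition 3.2 in which $\gamma$ is an empirical measure.

**Duality.** Given continuous optimal potentials and no duality gap, Proposition 3.2 follows from complementary slackness. That deduction is short because the duality theorem contains the work. Its standard proofs use either the route above, or a separation or minimax theorem followed by $c$-transforms and the Arzelà–Ascoli theorem.

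**Restriction and stability.** The observation that opens §3.1 is the restriction property of optimal couplings (Villani, 2009, Theorem 4.6). One can combine it with a weak approximation of $\gamma$ and the stability of optimality (Villani, 2009, Theorem 5.20), but the proof of stability given there uses cyclical monotonicity again. The explicit measure $\tau$ replaces that step. Its formula is a variant of the block approximation of Carlier et al. (2017) in which the marginals change, as they do in the shadow construction of Eckstein and Nutz (2022).

**A later version of the statement.** Uscidda (2026, Proposition 2.8) restates (1) under additional hypotheses, so we claim no priority for noticing that one is needed. We have not consulted the proof in the appendix of that thesis, and the comparison above does not cover it.

## 5. Examples

In all three examples, $\Omega=[0,1]$ and $c(x,y)=(x-y)^2$.

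**Regularity cannot be dropped.** Let $\rho$ be Lebesgue measure and $\mu=\nu=\frac12(\delta_0+\delta_1)$. Let $T$ swap $0$ and $1$ and fix all other points. Then $\mathrm{Spt}(\mu)\subset\mathrm{Spt}(\rho)$ and $\mathcal M^c_\rho(T)=0$. Yet $T$ moves $\mu$ to $\nu$ at cost $1$, while the identity does so at cost $0$.

**The gap must be defined with couplings.** Uscidda and Cuturi (2023) write $W_c$ for the infimum over maps as well as over couplings, and their proof uses the latter. With the former, (1) fails even for continuous maps. Take $T(x)=1-x$ and $\rho=\frac13\delta_0+\frac23\delta_1$. Every map from $\rho$ to $T\sharp\rho$ agrees with $T$ on $\{0,1\}$, so the gap would be zero. But $T$ is not optimal for $\mu=\frac12(\delta_0+\delta_1)$.

**The converse fails for smaller supports.** Their introduction announces (1) as an equivalence, while their proposition states one direction. Take $T(x)=1-x$, $\mu=\delta_0$ and $\rho$ Lebesgue measure. Then $T$ is optimal for $\mu$, but $\mathcal M^c_\rho(T)=\frac13$. When $T$ is continuous and $\mathrm{Spt}(\mu)=\mathrm{Spt}(\rho)$, Theorem 3.3 applies in both directions and gives $\mathcal M^c_\rho(T)=0\iff\mathcal M^c_\mu(T)=0$.

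**Conclusion.** A zero Monge gap passes from $\rho$ to $\mu$ because any improvement for $\mu$ can be copied, at small scale, into an improvement for $\rho$. Two finite matrices with equal row and column sums are enough to build the copy.
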